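\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fn}{F^{nat}_K}

\begin{document}

\title{The critical degree of a convex set for weakly homogeneous variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Huang stated an alternative theorem for weakly homogeneous variational inequalities whose leading term is copositive on the recession cone $K^\infty$ of the feasible set $K$. We ask for which sets and degrees it is true. Every closed convex set has a critical degree, below which the alternative holds and above which it fails. This degree is $1$ if $K\setminus K^\infty$ is unbounded. Otherwise it is $2+\kappa$, where $\kappa$ is the slowest polynomial rate at which a path to infinity in $K^\infty$ approaches $K$. We settle the borderline degree for semialgebraic sets, and characterize the line-free sets on which the alternative holds for quadratic polynomial maps. We also prove an existence result based on the natural map that does not require $0\in K$. On semialgebraic sets lying in the relative interior of their recession cones, it gives the exact growth of the natural map that forces solvability.
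\end{abstract}

\noindent{\bf Key words:} Weakly homogeneous map, variational inequality, alternative theorem, copositivity, pseudo-cone, norm-coercivity.

\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 65K10, 52A20

\section{Introduction}

Gowda and Sossa \cite{GS} introduced weakly homogeneous variational inequalities, a class that includes polynomial and tensor variational inequalities. Let $\HH$ be a finite dimensional real Hilbert space and $C\subseteq\HH$ a closed convex cone. A continuous map $f:C\to\HH$ is \emph{weakly homogeneous of degree $\gamma>0$} if $f(x)=f^\infty(x)+o(\|x\|^\gamma)$ as $\|x\|\to\infty$, where the \emph{leading term} $f^\infty$ is continuous and positively homogeneous of degree $\gamma$. The leading term is \emph{copositive} on a set if $\ip{f^\infty(x)}{x}\ge0$ there. For a nonempty closed convex set $K\subseteq C$, put
\[
\SOL(f,K)=\{x\in K:\ \ip{f(x)}{y-x}\ge0\ \text{ for all }y\in K\}.
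\]
This is the zero set in $K$ of the natural map $\Fn(x)=x-\Pi_K(x-f(x))$, where $\Pi_K$ is the projection onto $K$. Throughout, $D=K^\infty$ is the recession cone of $K$, $D^*$ is its dual cone, $d(x)=\operatorname{dist}(x,K)$, $\hat x=x/\|x\|$, and $\II$ is the identity map.

The main theorem of \cite{GS} assumes $\SOL(f^\infty,D)=\{0\}$. Existence results that use copositivity instead appear in \cite{GS,Hieu,MZH,ZH}. Zheng and Huang \cite{ZH} based theirs on the homotopy
\[
f_t=(1-t)f+t(f^\infty+\II),\qquad 0\le t\le1,
\]
and on the following statement.
\begin{itemize}
\item[$(A_\gamma)$] If $f$ is weakly homogeneous of degree $\gamma$ and $f^\infty$ is copositive on $D$, then $\SOL(f,K)\neq\emptyset$ or $\bigcup_{0<t<1}\SOL(f_t,K)$ is unbounded.
\end{itemize}
For $\gamma>1$ it implies that the Tikhonov regularization $h+\II$ of every such leading term $h$ gives a solvable problem, since $f_t=f$ when $f=h+\II$.

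In \cite[Section 2]{ZH}, $(A_\gamma)$ is asserted for all $K$ and $\gamma$. The proof there uses $\SOL((f^\infty+\II)^\infty,D)=\{0\}$. But for $\gamma>1$ the identity does not contribute to the leading term, and $(A_\gamma)$ can be false (Example \ref{ex1}). This leads to our question: \emph{for which sets and degrees does the alternative hold?}

The answer depends on how fast $K$ approaches $D$. A \emph{gap path of order $k$} is a continuous map $p:[0,\infty)\to D$ with
\[
\lim_{t\to\infty}\|p(t)\|=\infty,\qquad \liminf_{t\to\infty}\|p(t)\|^k\,d(p(t))>0 .
\]
Let $\kappa(K)$ be the infimum of the orders of gap paths, with $\inf\emptyset=\infty$. We show that the threshold for $(A_\gamma)$ is
\[
\gamma(K)=\begin{cases}1&\text{if }K\setminus D\text{ is unbounded},\\ 2+\kappa(K)&\text{if }K\setminus D\text{ is bounded}.\end{cases}
\]
For instance, $\gamma(K)=2+\frac1{n-1}$ for $K=\{x\in\RR^n_+:x_1\cdots x_n\ge1\}$.

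The sets with $1<\gamma(K)<\infty$ satisfy $0\notin K\subseteq D$. Such sets are called \emph{pseudo-cones} in convex geometry \cite{Sch}, and our condition for $\gamma=2$ corresponds to the asymptotic pseudo-cones considered there. Our positive results use continuation, as in the theory of exceptional families \cite{IBK}. The main work lies in building homogeneous counterexamples on a prescribed set. One construction adapts the classical idea of removing a fixed point along a path to infinity, which goes back at least to Klee \cite{Klee}.

Section 2 determines the range of the alternative. Section 3 gives the existence result and proves its sharpness. Section 4 compares both with earlier work, and Section 5 concludes.

\section{A sharp alternative theorem}

We use some elementary facts without comment. For $u\in D$ we have $d(x+u)\le d(x)$. Thus $d\le d(0)$ on $D$, and gap paths have nonnegative order. For $x\in K$ we have $2d(x/2)\le d(0)$, and all limit points of $\hat x$ as $\|x\|\to\infty$ in $K$ lie in $D$. If $K\subseteq D$, then $\lambda K\subseteq K$ for $\lambda\ge1$, and either $K=D$ or $0\notin K$. A weakly homogeneous map on a closed convex cone extends to $\HH$ by composition with the projection onto that cone, so $(A_\gamma)$ does not depend on $C$.

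We call $f$ a \emph{counterexample} if $f^\infty$ is copositive on $D$, $\SOL(f,K)=\emptyset$, and $\bigcup_{0<t<1}\SOL(f_t,K)$ is bounded.

\begin{lemma}\label{basic}
If $x\in\SOL(g,K)$, then $g(x)\in D^*$ and $\ip{g(x)}{x}\le2\|g(x)\|\,d(x/2)$.
\end{lemma}

\begin{proof}
Test with $y=x+u$ for $u\in D$, and with $y=\Pi_K(x/2)$.
\end{proof}

\begin{lemma}\label{cont}
Let $G:K\times[0,1]\to\HH$ be continuous, with $G(\cdot,0)=\II$ and $\SOL(G(\cdot,1),K)=\emptyset$. Then $\bigcup_s\SOL(G(\cdot,s),K)$ contains an unbounded closed connected set.
\end{lemma}

\begin{proof}
We use the Leray--Schauder continuation theorem \cite{LS,Maw} in the following form. If $\Phi:\HH\times[0,1]\to\HH$ is continuous and $\Phi(\cdot,0)\equiv a$, then the component of $(a,0)$ in $\{(x,s):\Phi(x,s)=x\}$ is unbounded or meets $\HH\times\{1\}$. Take $\Phi(x,s)=\Pi_K(\Pi_Kx-G(\Pi_Kx,s))$ and project this component to $\HH$. The projection is closed because $[0,1]$ is compact.
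\end{proof}

\begin{lemma}\label{geom}
Suppose that $K\not\subseteq D$, and that $K$ and $D$ do not coincide outside any ball. Then $K\setminus D$ is unbounded, and there are
\begin{equation}\label{triple}
u\in D,\ v\in D^*,\ x_0\in K\quad\text{with}\quad \|u\|=1,\ \ \ip vu=0,\ \ \ip v{x_0}=-1 .
\end{equation}
\end{lemma}

\begin{proof}
Here $D\ne\{0\}$, since otherwise $K$ is bounded. If $K\not\subseteq\operatorname{span}D$, we can take $v$ orthogonal to $D$. Otherwise $\dim D\ge2$, since a convex subset of a line through $0$ coincides with its recession cone outside a ball. Choose $x_0\in K\setminus D$ and $e\in\operatorname{ri}D$ outside $\RR x_0$. The open segment from $e$ to $x_0$ meets the relative boundary of $D$ at a point $u\ne0$. A supporting functional at $u$ gives $v\in D^*$ with $\ip vu=0<\ip ve$, so $\ip v{x_0}<0$. Now rescale $u$ and $v$. In either case $x_0+tu\in K\setminus D$ for all $t\ge0$.
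\end{proof}

Thus \eqref{triple} is available whenever $K\setminus D$ is unbounded. If $K\setminus D$ is bounded and a gap path exists, then $K$ is a pseudo-cone.

The next lemma will serve both for the borderline degree and in Section 3. Put $\Omega=\{z\in D:\|z\|=1\}$.

\begin{lemma}\label{semi}
Let $K$ be a semialgebraic pseudo-cone with $\kappa=\kappa(K)<\infty$. Then
\[
\delta(R):=\max_{z\in\Omega}d(Rz)=(c+o(1))R^{-\kappa}\qquad(R\to\infty)
\]
for some $c>0$. Moreover, there are $R_0\ge1$ and continuous maps $u:[R_0,\infty]\to\Omega$ and $W:\Omega\times[R_0,\infty]\to\HH$ with the following properties, where $\varphi(z,R)=-\ip{W(z,R)}{u(R)}$ and $m(x)=\max\{\|x\|,R_0\}$.
\begin{itemize}
\item[\rm(a)] $\ip{W(z,R)}z=0$, and $\varphi(z,R)>R^{-\kappa-1}$ whenever $R<\infty$ and $Rz\in K$.
\item[\rm(b)] The line $\RR u(\infty)$ does not meet $\operatorname{ri}D$.
\item[\rm(c)] For every closed $E\subseteq K$ disjoint from this line, there is a continuous $\varrho:\Omega\to[R_0,\infty]$ such that every $x\in E$ satisfies $\varrho(\hat x)\le m(x)$ and
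\[
\varphi(\hat x,R)\ge m(x)^{-\kappa-1}\qquad\text{for }\varrho(\hat x)\le R\le m(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Recall that semialgebraic families of nonempty sets have semialgebraic selections, and that a semialgebraic function of $R$ is, for large $R$, continuous and either zero or asymptotic to a nonzero multiple of a power of $R$ \cite{DM}. Since a gap path exists, $\delta(R)\sim cR^{-k}$ for some $c>0$ and $k$. Choose $u(R)\in\Omega$ semialgebraically so that $p(R)=Ru(R)$ satisfies $d(p(R))=\delta(R)$. A tail of $p$ is a gap path of order $k$, and no gap path has smaller order. Hence $k=\kappa$.

Let $n(R)=(\Pi_Kp(R)-p(R))/\delta(R)$. The unit vectors $u(R)$ and $n(R)$ are semialgebraic, so they extend continuously to some interval $[R_0,\infty]$, with $\delta>0$ on $[R_0,\infty)$. The projection inequality gives
\begin{equation}\label{normal}
\ip{n(R)}{y-p(R)}\ge\delta(R)\qquad(y\in K).
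\end{equation}
Therefore $n(R)\in D^*$ and $0\le\ip{n(R)}{u(R)}\le d(0)/R$. Writing $u,n$ for $u(R),n(R)$, define
\[
W(z,R)=M\bigl(\ip uz(n+z)-\ip{n+z}z\,u\bigr).
\]
Then $\ip Wz=0$ and
\[
\varphi(z,R)=M\bigl(\ip nz-\ip uz\ip nu+1-\ip uz^2\bigr).
\]
If $Rz\in K$, then $\varphi(z,R)\ge M\ip n{z-u}\ge M\delta(R)/R$ by \eqref{normal}. This gives (a) for large $M$. Since $\ip{n(\infty)}{u(\infty)}=0$, we also have $\varphi(z,\infty)>0$ for $z\ne\pm u(\infty)$.

If $u(\infty)\in\operatorname{ri}D$, then for fixed $y\in K$ and large $R$ we have $p(R)\in y+D\subseteq K$, which is false. If $0$ or $-u(\infty)$ lies in $\operatorname{ri}D$, then $D$ is a subspace and $K=D$, which is also false. This proves (b).

For (c), consider the compact set
\[
Z=(\Omega\times\{R_0\})\cup\{(z,R)\in\Omega\times[R_0,\infty]:\varphi(z,R)\le R^{-\kappa-1}\}.
\]
The function $\zeta(z)=\max\{R:(z,R)\in Z\}$ is upper semicontinuous. The function $\xi(z)=\inf\{m(x):x\in E,\ \hat x=z\}$ is lower semicontinuous, because $E$ is closed and $0\notin E$. If $x\in E$ and $m(x)<R\le\infty$, then $(\hat x,R)\notin Z$, by (a) and the positivity of $\varphi(\hat x,\infty)$. Hence $\zeta\le\xi$. By the Hahn--Kat\v etov--Tong theorem \cite{Tong}, a continuous function can be inserted between an upper semicontinuous function and a larger lower semicontinuous one on a metric space. So there is a continuous $\varrho$ with $\zeta\le\varrho\le\xi$. Finally, $\varphi(z,R)\ge R^{-\kappa-1}$ for all finite $R>\zeta(z)$, and by continuity for finite $R=\zeta(z)$. This gives (c).
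\end{proof}

\begin{theorem}\label{main}
Let $K\subseteq\HH$ be a nonempty closed convex set.
\begin{itemize}
\item[\rm(a)] $(A_\gamma)$ holds if $\gamma\le1$ or $\gamma<\gamma(K)$, and fails if $\gamma>\gamma(K)$.
\item[\rm(b)] $(A_2)$ holds if and only if
\begin{equation}\label{asym}
K\setminus D\text{ is bounded}\quad\text{and}\quad d(x)\to0\ \text{ as }\|x\|\to\infty\text{ in }D.
\end{equation}
\item[\rm(c)] If $K$ is semialgebraic, then $(A_\gamma)$ holds if and only if $\gamma\le1$ or $\gamma<\gamma(K)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1. If $(A_\gamma)$ fails, then $\gamma>1$. If also $K\setminus D$ is bounded, there is a gap path of order $\gamma-2$.}

Let $f$ be a counterexample and $h=f^\infty$. Apply Lemma \ref{cont} to the homotopy $sh+\II$, $0\le s\le1$, followed by $f_t$ with $t$ decreasing from $1$ to $0$. We obtain an unbounded closed connected set $\Sigma\subseteq K$ whose points of large norm each lie in $\SOL(sh+\II,K)$ for some $s\in[0,1]$. At these points Lemma \ref{basic} gives
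\begin{equation}\label{est}
\|x\|^2+s\ip{h(x)}x\le2(\|x\|+\|h(x)\|)\,d(x/2).
\end{equation}
Copositivity on $D$ gives $\ip{h(x)}x\ge-o(\|x\|^{\gamma+1})$ on $K$. If $\gamma\le1$, the left side of \eqref{est} is at least $(1-o(1))\|x\|^2$ and the right side is $O(\|x\|)$. Hence $\gamma>1$.

If $K\setminus D$ is bounded, the large points of $\Sigma$ lie in $D$. By \eqref{est}, there is $c>0$ such that all large $z\in\frac12\Sigma$ satisfy $z\in D$ and $d(z)\ge c\|z\|^{2-\gamma}$. Cover $\frac12\Sigma$ by open balls centered in it, of radius $\min\{1,d(z)/2\}$ at these large centers and of radius $1$ at the others. By compactness, we may keep only finitely many centers in each bounded set. The intersection graph of the balls is then connected, infinite and locally finite. By K\"onig's lemma it contains an infinite simple path. Discard finitely many of its vertices and join consecutive centers by segments. The resulting path lies in $D$ and tends to infinity. Each of its points $y$ lies in a ball with a large center $z$, so $\|y-z\|\le1$ and $d(y)\ge\frac c2\|z\|^{2-\gamma}$. It is a gap path of order $\gamma-2$.

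\medskip
\emph{Step 2. If $K\setminus D$ is unbounded, then $(A_\gamma)$ fails for every $\gamma>1$.}

Take $u,v,x_0$ from \eqref{triple} and put
\[
\psi(x)=2^\gamma\|x\|\max\{-\ip vx,0\}^{\gamma-1},\qquad
h(x)=\|x\|^{\gamma-1}x+\|x\|^\gamma(v-u)-\psi(x)u .
\]
On $D$ we have $\psi=0$ and $\ip{h(x)}x=\|x\|^\gamma(\|x\|-\ip ux+\ip vx)\ge0$. For $T\ge0$ let $g_T=h+\II+T(v-u)$. Then $g_T(x)=A(x+\lambda v-\mu u)$, where
\[
A=1+\|x\|^{\gamma-1},\qquad \lambda=(\|x\|^\gamma+T)/A,\qquad \mu=\lambda+\psi(x)/A .
\]
A solution $x$ for $g_T$ equals $\Pi_K(\mu u-\lambda v)$. Comparing it with $x_0+\mu u\in K$ gives $\|x-\mu u+\lambda v\|^2\le\|x_0+\lambda v\|^2$, and so
\[
2\lambda\ip vx\le\|x_0\|^2-2\lambda .
\]
If $\lambda\ge\|x_0\|^2$, then $\ip vx\le-\frac12$ and $\psi(x)\ge2\|x\|>0$. This yields $\ip{g_T(x)}u\le\|x\|-T-\psi(x)<0$, contrary to Lemma \ref{basic}. Thus every solution satisfies
\[
\|x\|^\gamma+T<\|x_0\|^2(1+\|x\|^{\gamma-1}).
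\]
The solutions are therefore bounded uniformly in $T\ge0$, and there are none for large $T$. For such $T$, the map $f=g_T$ is a counterexample, because $f^\infty=h$ and $f_t=g_{(1-t)T}$.

\medskip
\emph{Step 3. If $K$ is a pseudo-cone and $\inf_{t\ge0}d(tu)>0$ for some $u\in\Omega$, then $(A_\gamma)$ fails for every $\gamma\ge2$.}

Since $d(tu)$ is nonincreasing in $t\in\RR$, the line $\RR u$ has positive distance from $K$. Strong separation gives $v$ with $\ip vu=0$ and $\ip vx\ge1$ on $K$. With $\ell(x)=\|x\|$, put
\begin{equation}\label{skew}
h(x)=M\ell(x)^{\gamma-1}\bigl(\ip uxv-\ip vxu\bigr),\qquad M>d(0)^{2-\gamma}.
\end{equation}
Then $\ip{h(x)}x=0$, and $\ip{h(x)+x}u\le\|x\|-M\|x\|^{\gamma-1}<0$ on $K$. By Lemma \ref{basic}, $h+\II$ is a counterexample.

\medskip
\emph{Step 4. If $K$ is a pseudo-cone with a gap path $p$ of order $k<\gamma-2$, then $(A_\gamma)$ fails.}

If $D$ contains a line, then $d=d(0)>0$ on the parallel line through $0$, and Step 3 applies. So let $D$ be pointed. We may assume $\HH=\operatorname{span}D$. There is a unit vector $e\in\operatorname{int}D\cap\operatorname{int}D^*$ (see \cite[Section 2]{Sch}). Choose $\theta\in(0,1]$ such that $\ip ex\ge\theta\|x\|$ on $D$ and $e+\theta z\in D$ for $\|z\|\le1$. Choose $\lambda_0>0$ with $\lambda_0e\in K$. Let $P$ and $Q_x$ be the orthogonal projections onto $e^\perp$ and $x^\perp$. The depth
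\[
s(x)=\max\{s:x-se\in D\}=\min\{\ip vx:v\in D^*,\ \ip ve=1\}
\]
is continuous and nonnegative on $D$, and vanishes exactly on $\partial D$.

\emph{Normalizing the path.} For large $t$ we have $p(t)\notin K$, so $s(p(t))<\lambda_0$. Replacing $p$ by $p-s(p)e$ changes its norm by a bounded amount and does not decrease $d(p)$. Next replace an initial part of the path by a segment from $0$. We may thus assume that $p(0)=0$, and that $p(t)\in\partial D$ and $d(p(t))>0$ for all $t$.

Since $\pm e\notin\partial D$, the quantities $\|Px\|$ and $\|x\|$ are comparable on $\partial D$. Hence, for a small $c\in(0,1]$, the function $\eta(x)=c(1+\|Px\|)^{-k}$ satisfies $d(p(t))>2\eta(p(t))$ for all $t$. Also $\|Pp(t)\|\to\infty$, so there is a continuous $T:[0,\infty)\to[0,\infty)$ with $\|Pp(T(r))\|>r$ for all $r$.

\emph{A nonvanishing field.} For $x\in K$ put $\sigma(x)=s(x)/\eta(x)$ and
\[
\beta(x)=\min\{\max\{\sigma(x)-1,0\},1\},\qquad V(x)=Pp\bigl(\beta(x)T(\|Px\|)\bigr)-Px .
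\]
Suppose that $V(x)=0$. Then $Px=Pp(t)$ for some $t$, so $x=p(t)+s(x)e$ and $s(x)\ge d(p(t))>2\eta(x)$. Thus $\beta(x)=1$, contradicting the choice of $T$. We can therefore define a continuous map on $K$ by
\[
w(x)=-M\min\{\sigma(x),1\}\frac{\|x\|^2}{\eta(x)}\,Q_x\widehat V(x),
\]
where $\widehat V=V/\|V\|$ and $M\theta^3>1+1/d(0)$. It satisfies
\begin{equation}\label{wprop}
\ip{w(x)}x=0,\qquad w=0\text{ on }K\cap\partial D,\qquad \|w(x)\|=O(\|x\|^{2+k})=o(\|x\|^\gamma).
\end{equation}
We claim that
\begin{equation}\label{trap}
\SOL(w+\II-\tau e,K)\subseteq B:=\{\Pi_K(\lambda e):0\le\lambda\le\lambda_0\}\qquad\text{for all }\tau\ge0 .
\end{equation}
Let $x$ be a solution. If $\sigma(x)\ge1$, then
\[
y:=x+\theta\eta\widehat V=(x-\eta e)+\eta(e+\theta\widehat V)\in D.
\]
Since $\widehat V\perp e$, we have $\|Q_x\widehat V\|^2=1-\ip{\widehat V}{\hat x}^2\ge\ip e{\hat x}^2\ge\theta^2$. Consequently
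\[
\ip{w(x)+x-\tau e}y\le-M\theta^3\|x\|^2+\|x\|^2+\|x\|<0,
\]
contrary to Lemma \ref{basic}. Hence $\sigma(x)<1$ and $V(x)=-Px$. Then $Q_xV(x)=\ip exQ_xe$, so $w(x)=-\nu Q_xe$ for some $\nu\ge0$, and
\[
w(x)+x-\tau e=\bigl(1+\nu\ip ex\|x\|^{-2}\bigr)x-(\nu+\tau)e .
\]
It follows that $x=\Pi_K(\lambda e)$ for some $\lambda\ge0$. If $\lambda\ge\lambda_0$, then $x=\lambda e$ and $V(x)=0$, which is impossible. This proves \eqref{trap}.

Fix a positive $\tau_0>\max_{x\in B}\ip{w(x)+x}e$. By \eqref{trap} and Lemma \ref{basic},
\begin{equation}\label{empty}
\SOL(w+\II-\tau_0e,K)=\emptyset .
\end{equation}

\emph{Making the field homogeneous.} On $\operatorname{int}D$, the function $g(x)=\max\{\lambda>0:x\in\lambda K\}$ is finite, positive, positively homogeneous and concave, hence continuous. Define
\[
h(x)=g(x)^\gamma\,w\bigl(x/g(x)\bigr)\quad(x\in\operatorname{int}D),\qquad h(x)=0\quad(x\notin\operatorname{int}D).
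\]
Then $h$ is positively homogeneous of degree $\gamma$ and $\ip{h(x)}x=0$.

To check continuity, let $x_j\in\operatorname{int}D$ tend to $x_*\in\partial D$, and put $y_j=x_j/g(x_j)\in K$. Then $\|h(x_j)\|=\|x_j\|^\gamma\|w(y_j)\|/\|y_j\|^\gamma$. The quotient $\|w(y)\|/\|y\|^\gamma$ is bounded on $K$, which settles the case $x_*=0$. If $x_*\ne0$, every subsequence of $(y_j)$ has a further subsequence that tends to infinity or to a positive multiple of $x_*$ in $K\cap\partial D$. In both cases the quotient tends to $0$ by \eqref{wprop}. So $h$ is continuous.

Let $\chi:\HH\to[0,1]$ be continuous with compact support, and equal to $1$ for $\|x\|\le\tau_0$. Put
\[
f=h+\II+\chi\cdot(w\circ\Pi_K-h)-\tau_0e .
\]
Then $f^\infty=h$. Let $x\in\SOL(f_t,K)$ with $0\le t<1$ and $\|x\|>\tau_0$. Since $\ip{f_t(x)}x\ge\|x\|^2-\tau_0\|x\|>0$, no point $\lambda x$ with $0<\lambda<1$ lies in $K$. So $x\in\partial D$ or $g(x)=1$, and in both cases $h(x)=w(x)$. Therefore $f_t(x)=w(x)+x-(1-t)\tau_0e$. By \eqref{trap} we have $x\in B$, and by \eqref{empty} we have $t\neq0$. At points of $K$ with $\|x\|\le\tau_0$ we have $f(x)=w(x)+x-\tau_0e$, so \eqref{empty} excludes solutions for $f$ there too. Thus $f$ is a counterexample.

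\medskip
\emph{Step 5. If $K$ is a semialgebraic pseudo-cone with $\kappa=\kappa(K)<\infty$, then $(A_\gamma)$ fails for $\gamma=2+\kappa$.}

We use Lemma \ref{semi}. Since $0\notin K$, there is $L>0$ with $L(\|x\|/m(x))^{\kappa+1}>1$ on $K$. Put $N=L\max\|W\|$. A ray from $0$ meets $K$ in a half-line or not at all. So there is $R_1>0$ such that $x/2\in K$ for every $x\in K\cap\RR u(\infty)$ with $\|x\|\ge R_1$. The closed set
\[
E=\{x\in K:\ \|x\|\ge R_1,\ \ \|x\|^2\le2(\|x\|+N\|x\|^\gamma)\,d(x/2)\}
\]
therefore misses $\RR u(\infty)$. Take $\varrho$ from Lemma \ref{semi}(c). Let $\chi:\HH\to[0,1]$ be continuous with compact support, and equal to $1$ for $\|x\|\le R_1$. On $D$ define $f(0)=0$ and
\[
f(x)=x+L\|x\|^\gamma W(\hat x,R(x)),\qquad \frac1{R(x)}=\frac{\chi(x)}{m(x)}+\frac{1-\chi(x)}{\varrho(\hat x)} .
\]
This map is continuous. Its leading term $L\|x\|^\gamma W(\hat x,\varrho(\hat x))$ is orthogonal to $x$. Off the support of $\chi$ we have $f=f^\infty+\II$, and hence $f_t=f$. It remains to show that $\SOL(f,K)=\emptyset$.

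Let $x$ be a solution. If $\|x\|\le R_1$, then $R(x)=m(x)$ and $m(x)\hat x\in K$. Otherwise $x\in E$ by Lemma \ref{basic}, and $\varrho(\hat x)\le R(x)\le m(x)$. Lemma \ref{semi}(a) in the first case and (c) in the second give
\[
\ip{f(x)}{u(R(x))}\le\|x\|-L\|x\|^{2+\kappa}m(x)^{-\kappa-1}<0 .
\]
This contradicts Lemma \ref{basic}.

\medskip
\emph{Conclusion.} Part (a) follows from Steps 1, 2 and 4 and Lemma \ref{geom}. Part (c) then follows from Step 5. If \eqref{asym} holds, there is no gap path of order $0$, so Step 1 gives $(A_2)$. Conversely, assume $(A_2)$. By Step 2, $K\setminus D$ is bounded. By Lemma \ref{geom} and Step 3, $d(tu)$ decreases to $0$ for every $u\in\Omega$. Dini's theorem makes this convergence uniform, which is \eqref{asym}.
\end{proof}

Condition \eqref{asym} is needed even if only polynomial maps are allowed.

\begin{theorem}\label{poly}
Suppose that $K$ contains no line. If \eqref{asym} fails, there is a polynomial counterexample of every integer degree $\gamma\ge2$. In particular, the alternative holds for all quadratic polynomial maps with leading term copositive on $D$ if and only if \eqref{asym} holds.
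\end{theorem}

\begin{proof}
The cone $D$ is pointed. If $K\setminus D$ is bounded, then Dini's theorem and Lemma \ref{geom} put us in the setting of Step 3. It suffices to take for $\ell$ in \eqref{skew} a linear function with $\ell(x)\ge\|x\|$ on $D$.

Otherwise take $u,v,x_0$ from \eqref{triple}, and $e\in\operatorname{int}D^*$ with $\ip eu=1$. There is $c>0$ with $\ip ex\ge c\|x\|$ for all large $x\in K$. Let $Q$ be the projection onto $u^\perp$, and put $Sx=Qx+\frac2c\ip vxe$. We claim that there is $\Lambda_0\ge1$ such that no $x\in K$ satisfies
\begin{equation}\label{frozen}
\ip{x/A+Sx+\Lambda v}{y-x}\ge0\quad\text{for all }y\in K
\end{equation}
with $A\ge\max\{1,c\|x\|\}$ and $\Lambda\ge\Lambda_0$.

Indeed, suppose that \eqref{frozen} holds with such an $A$ and with $\Lambda>0$. Testing with $y=x+u$ gives $\ip vx\ge-\frac12$. Testing with $y=x_0+\max\{\ip e{x-x_0},0\}u$ then gives
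\[
\frac\Lambda2\le\frac{\|y-x\|}c+\ip{Qx}{Q(x_0-x)}+\frac2c\ip vx\ip e{y-x}.
\]
The right side is bounded on the compact set $\{x\in K:\ip e{x-x_0}\le0\}$. Elsewhere $\ip e{y-x}=0$. Since $Q$ is injective on $e^\perp$, the norm $\|y-x\|$ is then at most a fixed multiple of $\|Q(x_0-x)\|$, and the term $-\|Qx\|^2$ keeps the right side bounded above. This proves the claim.

Now let
\[
g_T(x)=x+(\ip ex+T)^{\gamma-1}Sx+(\ip ex+T)^\gamma v .
\]
Its leading term $h=g_0-\II$ is copositive on $D$, because
\[
\ip{h(x)}x=\ip ex^{\gamma-1}\bigl(\|Qx\|^2+(1+2/c)\ip ex\ip vx\bigr).
\]
Choose $T\ge0$ with $\ip ex+T\ge\max\{c\|x\|,\Lambda_0\}$ on $K$, and let $f=g_T$. The claim gives $\SOL(f,K)=\emptyset$. If $\ip ex\ge1$, then $f_t(x)=(1-t)g_T(x)+tg_0(x)$ has the form $A(x/A+Sx+\Lambda v)$ with $A,\Lambda\ge\ip ex$. So the claim also excludes all large solutions for $f_t$, uniformly in $t$. The last assertion follows from Theorem \ref{main}(b).
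\end{proof}

For a line-free polyhedron, \eqref{asym} means that $K$ and $D$ coincide outside a ball. Indeed, disjoint polyhedra have positive distance, so under \eqref{asym} each of the finitely many extreme rays of $D$ enters $K$, and convexity makes $D\setminus K$ bounded. Every other line-free polyhedron carries a quadratic counterexample.

\section{A sharp existence result}

The existence result of \cite{ZH} assumes $0\in K$, in which case $d(x/2)=0$ on $K$. We now drop this assumption and keep $d(x/2)$ as an error term. The proof does not use $(A_\gamma)$.

\begin{theorem}\label{exist}
Let $f:K\to\HH$ be continuous. If
\begin{equation}\label{cond}
\|\Fn(x)\|+\ip{f(x)}{\hat x}>3\,\frac{\|f(x)\|}{\|x\|}\,d(x/2)
\end{equation}
for all $x\in K$ of large norm, then $\SOL(f,K)$ is nonempty and compact.
\end{theorem}

\begin{proof}
Let $t\ge0$ and $x\in\SOL(f+t\II,K)$ with $\|x\|>3d(0)$. Put $v=f(x)+tx$. Lemma \ref{basic} gives
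\[
\ip v{\hat x}\le2\|v\|\,d(x/2)/\|x\|\le\|v\|/3 .
\]
The vectors $v$ and $f(x)$ have the same component orthogonal to $x$. If $\ip v{\hat x}>0$, it follows that $\|v\|\le\|f(x)\|+\|v\|/3$, so $2\|v\|\le3\|f(x)\|$. Whatever the sign of $\ip v{\hat x}$, we get
\[
t\|x\|+\ip{f(x)}{\hat x}\le3\|f(x)\|\,d(x/2)/\|x\| .
\]
Also $\|\Fn(x)\|=\|\Pi_K(x-v)-\Pi_K(x-f(x))\|\le t\|x\|$. So $x$ violates \eqref{cond}. Hence $\bigcup_{t\ge0}\SOL(f+t\II,K)$ is bounded, and $\SOL(f,K)$ is compact. It is nonempty by Lemma \ref{cont} with $G(\cdot,s)=(1-s)\II+sf$.
\end{proof}

\begin{corollary}\label{cor}
Let $g$ be weakly homogeneous of degree $\gamma$ with $\ip{g(x)}x\ge0$ on $K$. Suppose that $\ip qz>0$ for all nonzero $z\in\SOL(g^\infty,D)$, and that $d(x/2)=o(\|x\|^{1-\gamma})$ on $K$. Then $\SOL(g+q,K)$ is nonempty and compact.
\end{corollary}

\begin{proof}
Suppose that $f=g+q$ violates \eqref{cond} at points $x_j\in K$ with $\|x_j\|\to\infty$ and $\hat x_j\to z$. Then $\|\Fn(x_j)\|+\ip q{\hat x_j}\le o(1)$, so $\ip qz\le0$ and $\Fn(x_j)$ is bounded. The point $y_j=x_j-\Fn(x_j)$ solves the problem for the constant map $v_j=f(x_j)-\Fn(x_j)$. By Lemma \ref{basic}, $v_j\in D^*$ and $\ip{v_j}{y_j}\le d(0)\|v_j\|$. Since $v_j/\|x_j\|^\gamma\to g^\infty(z)$ and $y_j/\|x_j\|\to z\in D$, we obtain $z\in\SOL(g^\infty,D)$, a contradiction.
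\end{proof}

The exponent $\kappa(K)$ also determines how fast the natural map must grow.

\begin{theorem}\label{rate}
Let $K$ be a semialgebraic pseudo-cone with $\kappa=\kappa(K)<\infty$, and let $\gamma>0$.
\begin{itemize}
\item[\rm(a)] If $f$ is weakly homogeneous of degree $\gamma$, $f^\infty$ is copositive on $K$, and
\[
\lim_{x\in K,\ \|x\|\to\infty}\frac{\|\Fn(x)\|-\|f(x)-f^\infty(x)\|}{\|x\|^{\gamma-1-\kappa}}=\infty,
\]
then $\SOL(f,K)$ is nonempty and compact.
\item[\rm(b)] If $K\subseteq\operatorname{ri}D$, then for every $c>0$ there is a continuous map $f$, positively homogeneous of degree $\gamma$ and copositive on $D$, with $\|\Fn(x)\|\ge c\|x\|^{\gamma-1-\kappa}$ for all $x\in K$. In particular, $\SOL(f,K)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{semi}, the right side of \eqref{cond} is $O(\|x\|^{\gamma-1-\kappa})$. Copositivity gives $\ip{f(x)}{\hat x}\ge-\|f(x)-f^\infty(x)\|$. So Theorem \ref{exist} applies.

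(b) By Lemma \ref{semi}(b), we may take $E=K$ in Lemma \ref{semi}(c). On $D$ put $f(x)=L\|x\|^\gamma W(\hat x,\varrho(\hat x))$ and $f(0)=0$. Then $\ip{f(x)}x=0$. The projection inequality gives $f(x)-\Fn(x)\in D^*$. Hence, for $x\in K$,
\[
\|\Fn(x)\|\ge-\ip{f(x)}{u(\varrho(\hat x))}\ge L\|x\|^\gamma m(x)^{-\kappa-1}.
\]
Since $m(x)/\|x\|$ is bounded on $K$, a large $L$ gives the assertion.
\end{proof}

Consider a set as in (b), and maps of degree $\gamma$ with copositive leading term and bounded remainder. Theorem \ref{rate} shows that norm-coercivity of the natural map on $K$ guarantees a solution exactly when $\gamma\le\gamma(K)-1$. This threshold lies one degree below that of the alternative.

\section{Comparisons with related results}

We begin with the alternative theorem of \cite{ZH}. Theorem \ref{main} confirms it for $\gamma\le1$, and for cones in all degrees. The next two examples show explicitly how it fails elsewhere.

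\begin{example}\label{ex1}
Let $K=\{x\in\RR^2:x_1\ge0,\ x_2\ge1\}$ and
\[
f(x)=(x_1+x_2)(-x_2,x_1)+x.
\]
Then $\ip{f^\infty(x)}x=0$ and $f_t=f$ for all $t$. The first component of $f$ is $x_1(1-x_2)-x_2^2$, which is negative on $K$. Thus $f(x)\notin D^*=\RR^2_+$, and every set $\SOL(f_t,K)$ is empty.
\end{example}

\begin{example}\label{ex2}
Let $K_n=\{x\in\RR^n_+:x_1\cdots x_n\ge1\}$ with $n\ge2$. If $x\in\RR^n_+$ has norm $R$, adding $(\sqrt n/R)^{1/(n-1)}$ to every coordinate gives a point of $K_n$. Conversely, $a=d((R,0,\dots,0))$ satisfies $(R+a)a^{n-1}\ge1$. Hence $\kappa(K_n)=\frac1{n-1}$, and $(A_\gamma)$ holds exactly for $\gamma<2+\frac1{n-1}$.

In particular, $\SOL(h+\II,K_n)\ne\emptyset$ for every homogeneous quadratic $h$ that is copositive on $\RR^n_+$. For $n=2$ this fails for the cubic $h(x)=(0,x_1^3)$. Indeed, if a map $(a,b)$ has no zero on $K_2$, each solution satisfies
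\begin{equation}\label{hyp}
x_1x_2=1,\qquad x_1a(x)=x_2b(x).
\end{equation}
For $h+\II$ this reads $x_1^2=x_2^2+x_1^2$, which is impossible.
\end{example}

Next, the existence theorem in \cite[Section 3]{ZH} assumes that $0\in K$, that $f^\infty$ is copositive on $K$, and that $\Fn$ is norm-coercive on $K$. With $r=f-f^\infty$, it also assumes for large $x\in K$ that $\|r(x)\|\le\|\Fn(x)\|$ and that $r(x)$ is not a negative multiple of $x$. These conditions give $\|\Fn(x)\|+\ip{r(x)}{\hat x}>0$ for large $x\in K$, and hence \eqref{cond}. So that theorem is correct despite its reliance on $(A_\gamma)$, and it is a special case of Theorem \ref{exist}.

Hieu \cite[Theorem 4.1]{Hieu}, building on \cite[Theorem 6.2]{GS}, proved Corollary \ref{cor} for polynomial $g$ when $0\in K$. The last example shows that our replacement for $0\in K$ cannot be weakened to $d(x/2)=O(\|x\|^{1-\gamma})$. It also separates Theorem \ref{exist} from the main theorem of \cite{GS} and from the coercivity theorem in \cite{FP}.

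\begin{example}
On $K_2$ let $f(x)=(0,x_1^2)+(q,q)$ with $q>0$. Then $\SOL(f^\infty,D)$ is the union of the two nonnegative axes. For nonzero $z\in\RR^2_+$ we have $d(z)\le1/\max\{z_1,z_2\}$, so $d(x/2)\le2\sqrt2/\|x\|$.

For $q=1$, \eqref{hyp} reads $x_1=x_1+x_2$, so there is no solution. Yet all hypotheses of Corollary \ref{cor} hold with $O$ in place of $o$.

For $q\ge9$, the left side of \eqref{cond} is at least $9$ and the right side is at most $6\sqrt2+o(1)$. So Theorem \ref{exist} applies. The two results above that require $0\in K$ do not. The main theorem of \cite{GS} does not apply either, since $\SOL(f^\infty,D)\ne\{0\}$. Finally, $f$ is not coercive: for every $x^{ref}\in K_2$ we have $\ip{f(x)}{x-x^{ref}}\to-\infty$ along $x=(t,1/t)$ as $t\to\infty$.
\end{example}

\section{Conclusions}

We determined the critical degree of the alternative for every closed convex set, and showed that the same geometric exponent governs existence through the natural map. Three cases are not settled here. The first is the degree $\gamma=\gamma(K)>2$ for sets that are not semialgebraic. The second is whether, under \eqref{asym}, polynomial counterexamples exist in every integer degree above $\gamma(K)$. The third is the best exponent in Theorem \ref{rate} when $K$ meets the relative boundary of its recession cone.

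\end{document}
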